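\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lp}{l_{\mathrm p}}
\newcommand{\lf}{l_{\mathrm f}}
\newcommand{\lh}{l_{\mathrm h}}
\newcommand{\Hh}{\widehat H}
\newcommand{\Hb}{\overline H}
\newcommand{\Yp}{\widehat Y_{\mathrm p}}
\newcommand{\Yf}{\widehat Y_{\mathrm f}}
\newcommand{\Kh}{\widehat K}
\newcommand{\cw}{c_{\mathrm{worst}}}
\newcommand{\col}{\mathrm{col}}

\begin{document}
\title{A Short Proof of a Suboptimality Bound for Data-Driven Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For single-output linear systems with bounded measurement noise, Guo, Jiang, Jones and Ferrari-Trecate bounded the suboptimality of a data-driven minmax controller by a computable quantity that vanishes with the noise. The result assumes exciting data, a past horizon equal to the observability index, and noise that is small relative to the smallest singular value of the data matrix. We prove it by one projection and one completion of squares, and obtain a smaller bound on the way. No perturbation theory for pseudoinverses or optimizers is needed. One subscript in the original constants has to be corrected, and we show by an example that the inequality can fail as printed. We prove the corrected statement in full, and the printed one under an additional norm condition on the data.
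\end{abstract}

\section{Introduction}
Recorded trajectories of a linear system can replace a parametric model in prediction and control \cite{willems,markovsky}. When the recorded outputs are noisy, one would like to know, from the data alone, how much performance the resulting controller loses.

Several works address this question. For output feedback, \cite{furieri} bounds the suboptimality in terms of the model mismatch. For open-loop inputs, \cite{huang} bounds the realized cost through the optimal value of a robust program. Guo, Jiang, Jones and Ferrari-Trecate \cite{guo} build a minmax problem from a prediction error bound. Their main result \cite[Theorem 16]{guo} bounds its suboptimality gap by a quantity $\mathcal C_3$ that is computable from the noisy data and tends to zero with the noise level. Further prediction error bounds were later given in \cite{kaviani} for bounded output noise and in \cite{jin} for perturbed behaviors. These two works do not treat the cost gap, and we know of no proof of \cite[Theorem 16]{guo} other than the original one.

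That proof evaluates the worst-case cost at the true optimal input. Since this input is unknown, its distance from the certainty-equivalent input must be bounded. This is done in \cite[Lemma 15]{guo}, by carrying a perturbation theorem for pseudoinverses \cite{stewart} through the predictor, its Gram matrix, a matrix inverse and the solution of the normal equations.

In this paper, we evaluate the worst-case cost at the certainty-equivalent input instead. When an input moves away from this point, its predicted cost grows quadratically, while the prediction error bound grows at most linearly. Completing the square therefore bounds the true cost of \emph{every} input from below, and the true optimizer never has to be located. Under Assumptions \ref{a:noise}--\ref{a:small} below, which are implied by those of \cite{guo}, our contributions are as follows.
\begin{itemize}
\item We give a self-contained proof of a three-term suboptimality bound (Theorem \ref{t:gap}). The bound of \cite{guo} follows by discarding nonnegative terms from its definition (Theorem \ref{t:main}).
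\item We settle two points in \cite{guo}. A constant is printed with the past output matrix $\Yp$ in place of the future output matrix $\Yf$. We show that the printed inequality can fail, although it holds if $\|\Yf\|\le32\|\Yp\|$. Also, one step of the original prediction error analysis is not valid for wide matrices, and a projection avoids it (Remark \ref{r:wide}).
\end{itemize}
The control scheme, the residual and triangle estimates in Theorem \ref{t:pred}, and the use of the worst-case cost as an upper bound come from \cite{guo}. Projecting onto the solutions of a linear equation is standard. So is bounding a perturbed convex problem from below with the nominal multiplier \cite[Section 5.6]{boyd}, which is the idea behind our lower bound.

Section \ref{s:prelim} sets up the problem. Sections \ref{s:pred} and \ref{s:control} contain the whole proof. Section \ref{s:ext} treats several outputs and input constraints. The appendices concern the two points above and are not used in the proof.

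\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\col(\cdot)$ for vertical stacking. For a matrix $M$ with no more rows than columns, $\sigma_{\min}(M)=\min_{\|q\|=1}\|M^\top q\|$. If this number is positive, the pseudoinverse satisfies $MM^\dagger=I$ and $\|M^\dagger\|=1/\sigma_{\min}(M)$.

\section{Preliminaries and Problem Formulation}
\label{s:prelim}
\subsection{Preliminaries: the data and the predictor}
Consider a controllable and observable multiple-input single-output (MISO) system
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\]
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R$. As there is one output, the observability index equals $n_x$.

A historical trajectory of length $T$ is cut into $\lh=\lfloor T/L\rfloor$ consecutive blocks of length $L=\lp+\lf$. These blocks are the columns of the Page matrices $\col(U_{\mathrm p},U_{\mathrm f})$ and $\col(Y_{\mathrm p},Y_{\mathrm f})$, where the subscripts mark the first $\lp$ and the last $\lf$ samples. The input is \emph{$L$-Page exciting of order $k$} if the matrix whose $\lh-k+1$ columns stack $k$ consecutive input blocks has full row rank \cite{coulson}.

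We are also given a recent trajectory $(u_{\mathrm p},y_{\mathrm p})$ of length $\lp$. We write $u\in\mathbb R^{m\lf}$ for the future input and $\bar y(u)\in\mathbb R^{\lf}$ for the true response to it. The outputs $Y_{\mathrm p},Y_{\mathrm f},y_{\mathrm p}$ are known only through measurements $\Yp,\Yf,\hat y_{\mathrm p}$. Put
\begin{align*}
\Hh&=\col(U_{\mathrm p},\Yp,U_{\mathrm f}),&\hat b(u)&=\col(u_{\mathrm p},\hat y_{\mathrm p},u),\\
\Hb&=\col(U_{\mathrm p},Y_{\mathrm p},U_{\mathrm f}),&\bar b(u)&=\col(u_{\mathrm p},y_{\mathrm p},u).
\end{align*}
The predictor is
\[
\hat g(u)=\Hh^\dagger\hat b(u),\qquad \hat y(u)=\Yf\hat g(u)=\Kh_1\hat b(0)+\Kh_2u,
\]
where $\Kh_1=\Yf\Hh^\dagger$ and $\Kh_2\in\mathbb R^{\lf\times m\lf}$ consists of the last $m\lf$ columns of $\Kh_1$.

\begin{assumption}\label{a:noise}
All entries of $\Yp-Y_{\mathrm p}$, $\Yf-Y_{\mathrm f}$ and $\hat y_{\mathrm p}-y_{\mathrm p}$ lie in $[-\delta,\delta]$, for a known $\delta>0$.
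\end{assumption}
\begin{assumption}\label{a:data}
We have $\lp=n_x<L$, and the historical input is $L$-Page exciting of order $n_x+1$.
\end{assumption}
\begin{assumption}\label{a:small}
The number $\sigma:=\sigma_{\min}(\Hh)$ satisfies $\sigma>2\lh\delta$. We write $\rho:=\lh\delta/\sigma<1/2$.
\end{assumption}

These are Assumptions 3, 5 and 8 of \cite{guo}, except that \cite{guo} also requires $x_1=0$, $T\ge4L^2+L$ and input blocks drawn independently from a law that gives no mass to proper subspaces. We do not use these further conditions.

Assumption \ref{a:data} has two immediate consequences. First, $\lh-n_x\ge(n_x+1)mL$. Hence $\Hh$, which has $mL+n_x$ rows, has no more rows than columns, and so $\Hh\Hh^\dagger=I$ and $\|\Hh^\dagger\|=1/\sigma$. Second,
\begin{equation}\label{e:exact}
\Hb g=\bar b(u)\quad\Longrightarrow\quad Y_{\mathrm f}g=\bar y(u).
\end{equation}
Indeed, a linear combination of trajectories is a trajectory, and its first $\lp$ samples determine its initial state (cf.\ \cite{markovsky}).

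\subsection{Problem formulation: the minmax controller}
Define the radius
\[
r(u):=2\sigma^{-1}\big(\sqrt{\lp}+\lh\|\hat g(u)\|\big)\delta .
\]
Let $\mathcal S(u)$ be the compact set of outputs $y=(\Yf+\Delta_{Y_{\mathrm f}})g$ obtained from all $g$ and $\Delta=(\Delta_{Y_{\mathrm p}},\Delta_{Y_{\mathrm f}},\Delta_{y_{\mathrm p}})$ with
\begin{equation}\label{e:feas}
\begin{gathered}
\col(U_{\mathrm p},\Yp+\Delta_{Y_{\mathrm p}},U_{\mathrm f})\,g=\col(u_{\mathrm p},\hat y_{\mathrm p}+\Delta_{y_{\mathrm p}},u),\\
\|\Delta\|_{\max}\le\delta,\qquad \|g-\hat g(u)\|\le r(u).
\end{gathered}
\end{equation}
The controller of \cite{guo} applies a minimizer $\check u$ of
\[
\cw(u):=\max_{y\in\mathcal S(u)}\|y\|^2+\|u\|^2 .
\]
The true cost is $\bar c(u):=\|\bar y(u)\|^2+\|u\|^2$, with minimizer $u^*$. The problem is to bound $\bar c(\check u)-\bar c(u^*)$ using only the measurements and $\delta$.

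\section{A Prediction Error Bound for MISO Systems}
\label{s:pred}
We first show that $\mathcal S(u)$ contains the true output and lies in a ball around the prediction, of radius
\begin{equation}\label{e:e}
e(u):=(\|\Yf\|+\lh\delta)\,r(u)+\lh\delta\,\|\hat g(u)\| .
\end{equation}
This radius is an affine function of $\|\hat g(u)\|$ with slope $\sigma\lambda$, where
\[
\lambda:=\rho\,\big(1+2\rho+2\|\Yf\|/\sigma\big).
\]
Since $\|\hat g(u+d)-\hat g(u)\|\le\|d\|/\sigma$, it follows that
\begin{equation}\label{e:lip}
e(u+d)\le e(u)+\lambda\|d\|\qquad\text{for all }u,d.
\end{equation}

\begin{theorem}\label{t:pred}
Under Assumptions \ref{a:noise}--\ref{a:small}, for every $u$ we have $\bar y(u)\in\mathcal S(u)$, and $\|y-\hat y(u)\|\le e(u)$ for all $y\in\mathcal S(u)$. In particular, $\bar c(u)\le\cw(u)$ and $\|\bar y(u)-\hat y(u)\|\le e(u)$.
\end{theorem}
\begin{proof}
We omit the argument $u$. A matrix with at most $\lh$ rows and columns and entries in $[-\delta,\delta]$ has norm at most $\lh\delta$. Thus $\sigma_{\min}(\Hb)\ge\sigma-\lh\delta>\sigma/2$, so $\Hb$ has full row rank and $\|\Hb^\dagger\|\le2/\sigma$. Project $\hat g$ onto the solutions of $\Hb g=\bar b$, that is, take
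\[
g:=\hat g+\Hb^\dagger(\bar b-\Hb\hat g).
\]
The residual $\bar b-\Hb\hat g=(\bar b-\hat b)+(\Hh-\Hb)\hat g$ has norm at most $(\sqrt{\lp}+\lh\|\hat g\|)\delta$, so $\|g-\hat g\|\le r$. Hence $g$ satisfies \eqref{e:feas} with $\Delta$ equal to minus the actual noise, and \eqref{e:exact} gives $\bar y=Y_{\mathrm f}g\in\mathcal S$.

For any $y\in\mathcal S$, with its own $g$ and $\Delta$, the vector
$y-\hat y=(\Yf+\Delta_{Y_{\mathrm f}})(g-\hat g)+\Delta_{Y_{\mathrm f}}\hat g$
has norm at most $e$.
\end{proof}

\begin{remark}\label{r:wide}
The proof of \cite[Theorem 10]{guo} uses the minimum-norm solution $\bar g=\Hb^\dagger\bar b$ and the inequality $\sigma_{\min}(\Hb)\|\hat g-\bar g\|\le\|\Hb(\hat g-\bar g)\|$. This inequality can fail, because $\hat g-\bar g$ may have a component in $\ker\Hb$. By \eqref{e:exact} any solution of $\Hb g=\bar b$ will do, and the projection has no such component. The claim $\|\bar g-\hat g\|\le r$ of \cite{guo} is nevertheless true; see Appendix B.
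\end{remark}

\section{Suboptimality Guarantees for MISO Systems}
\label{s:control}
\subsection{A bound by completion of squares}
Let $v$ be the certainty-equivalent input, which minimizes $\|\hat y(u)\|^2+\|u\|^2$ and is called $\hat u^*_{\mathrm f}$ in \cite{guo}. Put $z:=\hat y(v)$ and $\varepsilon:=e(v)$. The optimality condition for $v$ is
\begin{equation}\label{e:normal}
v+\Kh_2^\top z=0 .
\end{equation}

\begin{theorem}\label{t:gap}
Under Assumptions \ref{a:noise}--\ref{a:small},
\[
\bar c(\check u)-\bar c(u^*)\le\Gamma:=4\|z\|\varepsilon+\varepsilon^2+\lambda^2\|z\|^2 .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{t:pred} and the choice of $\check u$,
\begin{equation}\label{e:upper}
\bar c(\check u)\le\cw(\check u)\le\cw(v)\le(\|z\|+\varepsilon)^2+\|v\|^2 .
\end{equation}
Now let $u=v+d$ be any input. By \eqref{e:normal}, $v^\top d=-z^\top\Kh_2d=z^\top(z-\hat y(u))$. Therefore
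\begin{align}
\bar c(u)-\|z\|^2-\|v\|^2
&\ge2z^\top(\bar y(u)-z)+2v^\top d+\|d\|^2\notag\\
&=2z^\top(\bar y(u)-\hat y(u))+\|d\|^2\label{e:cancel}\\
&\ge-2\|z\|(\varepsilon+\lambda\|d\|)+\|d\|^2\notag\\
&\ge-2\|z\|\varepsilon-\lambda^2\|z\|^2.\notag
\end{align}
The first line drops $\|\bar y(u)-z\|^2$, the third uses Theorem \ref{t:pred} and \eqref{e:lip}, and the last drops $(\|d\|-\lambda\|z\|)^2$. Take $u=u^*$ and subtract from \eqref{e:upper}.
\end{proof}

\begin{remark}
The proof uses only $\cw(\check u)\le\cw(v)$. The bound thus holds for every input with this property, including $v$ itself, and does not require a global solution of the minmax problem.
\end{remark}

\subsection{The bound of Guo, Jiang, Jones and Ferrari-Trecate}
We now recall the constants of \cite[Lemma 15 and Theorem 16]{guo}, leaving one norm $N$ to be specified:
\begin{align*}
\mathcal F_1&=2\rho\,(1+4N/\sigma),\qquad\qquad \mathcal F_2=(2\|\Kh_1\|+\mathcal F_1)\mathcal F_1,\\
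\mathcal F_3&=\sqrt{\lp}\,\|\Kh_2^\top\Kh_1\|\delta+\big(\|\hat b(0)\|+\sqrt{\lp}\,\delta\big)\mathcal F_2,\\
\mathcal F&=\|(\Kh_2^\top\Kh_2+I)^{-1}\|\mathcal F_3+\big(\|\Kh_2^\top\Kh_1\hat b(0)\|+\mathcal F_3\big)\mathcal F_2,\\
\gamma&=\|\hat g(v)\|+\mathcal F/\sigma,\qquad\qquad \mathcal C_1=2\sigma^{-1}\big(\sqrt{\lp}+\lh\gamma\big)\delta,\\
\mathcal C_2&=(\|\Yf\|+\lh\delta)\,\mathcal C_1+\lh\delta\gamma,\qquad \mathcal C_3=8\mathcal C_2^2+4\|\Yf\|\gamma\,\mathcal C_2 .
\end{align*}
Here $\gamma$ is the product written $\eta\|\hat g(\hat u^*_{\mathrm f})\|$ in \cite{guo}. The value printed there for $N$ is $\|\Yp\|$. However, $\mathcal F_1$ is derived in \cite[Appendix E]{guo} as a bound on the perturbation of $\Kh_1=\Yf\Hh^\dagger$, and that calculation requires $N=\|\Yf\|$. We call this the \emph{corrected} value.

\begin{theorem}[{\cite[Theorem 16]{guo}}, corrected]\label{t:main}
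Let Assumptions \ref{a:noise}--\ref{a:small} hold and let $N=\|\Yf\|$. Then
\[
\bar c(\check u)-\bar c(u^*)\le\Gamma\le\mathcal C_3 .
\]
The same holds for $N=\|\Yp\|$ if $\|\Yf\|\le32\|\Yp\|$. For either value of $N$, the bound $\mathcal C_3$ depends only on the measured data and $\delta$. For fixed noiseless data, $\mathcal C_3=O(\delta)$ as $\delta\to0$, uniformly over the admissible noise. In particular, $\mathcal C_3\to0$ in probability.
\end{theorem}
\begin{proof}
In both cases $\|\Yf\|\le32N$, so $\lambda\le8\mathcal F_1$. By \eqref{e:normal}, $(I+\Kh_2\Kh_2^\top)z=\Kh_1\hat b(0)$. Since $\Kh_2$ has no more rows than columns, every eigenvalue of $\Kh_2\Kh_2^\top$ is an eigenvalue of $\Kh_2^\top\Kh_2$. Keeping one term in each of $\mathcal F$, $\mathcal F_3$ and $\mathcal F_2$, we obtain
\[
\mathcal F\ge2\mathcal F_1\,\|(\Kh_2^\top\Kh_2+I)^{-1}\|\,\|\Kh_1\|\,\|\hat b(0)\|\ge2\mathcal F_1\|z\|\ge\lambda\|z\|/4 .
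\]
Next, $\mathcal C_2$ is \eqref{e:e} at $u=v$ with $\|\hat g(v)\|$ increased by $\mathcal F/\sigma$, so $\mathcal C_2=\varepsilon+\lambda\mathcal F$. As $\|\Yf\|\gamma\ge\|z\|$,
\[
\mathcal C_3\ge8\varepsilon^2+4\|z\|(\varepsilon+\lambda\mathcal F)\ge\Gamma .
\]
Together with Theorem \ref{t:gap}, this proves the inequalities.

Finally, $\Hb$ does not depend on $\delta$ and has full row rank, as shown in the proof of Theorem \ref{t:pred}. Hence $1/\sigma$, $\Hh^\dagger$, $\Kh_1$ and $v$ are continuous functions of the measurements near the noiseless data, and stay uniformly bounded as $\delta\to0$. The definitions then give $\mathcal F=O(\delta)$, $\gamma=O(1)$ and $\mathcal C_3=O(\delta)$. This holds for each realization of the data, so the convergence also holds in probability.
\end{proof}

Some condition on the data is necessary for the printed value of $N$, as we show in Appendix A.
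\begin{proposition}\label{p:false}
There are a system, a recent trajectory and a noise sequence for which, with positive probability under i.i.d.\ Gaussian historical inputs, all assumptions of \cite[Theorem 16]{guo} hold and $\bar c(\check u)-\bar c(u^*)>\mathcal C_3$ when $N=\|\Yp\|$.
\end{proposition}

\section{Extensions}
\label{s:ext}
\subsection{Systems with several outputs}
In \cite[Section V]{guo}, each output $i$ has its own data matrices and its own set $\mathcal S^i(u)$, and the worst case is taken over the product of these sets. Suppose that Assumptions \ref{a:noise}--\ref{a:small} hold for a minimal realization of each subsystem, and stack the outputs and the predictors. Then Theorem \ref{t:pred} and \eqref{e:lip} hold with $e=(\sum_ie_i^2)^{1/2}$ and $\lambda=(\sum_i\lambda_i^2)^{1/2}$. Theorem \ref{t:gap} follows with these quantities and the same proof.

\subsection{Convex input constraints}
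Let $\check u$, $u^*$ and $v$ minimize their costs over a nonempty closed convex set $\mathcal U$. Condition \eqref{e:normal} becomes $(v+\Kh_2^\top z)^\top d\ge0$ whenever $v+d\in\mathcal U$. The equality in \eqref{e:cancel} then becomes ``$\ge$'', so Theorem \ref{t:gap} remains valid.

\section{Conclusion}
The corrected suboptimality theorem of \cite{guo} rests on two facts. The uncertainty set contains the true output and lies within a Lipschitz radius of the prediction, and the predicted cost grows quadratically around its minimizer. These facts give the bound $\Gamma$ directly, without comparing the noisy and noiseless optimizers. We have not addressed suboptimality under output constraints, where the certainty-equivalent input need not be robustly feasible.

\appendix
\subsection{Proof of Proposition \ref{p:false}}
We begin with two general observations, valid under Assumptions \ref{a:noise}--\ref{a:small}.

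First, a minimizer $\check u$ exists. For fixed admissible $\Delta$, the projection argument of Theorem \ref{t:pred} shows that the solutions $g$ of \eqref{e:feas} form a nonempty ball in a translate of a fixed subspace, with center and radius continuous in $u$. Thus $\cw$ is a supremum of continuous functions, hence lower semicontinuous, and $\cw(u)\ge\|u\|^2$.

Second, the choice $\Delta=0$, $g=\hat g(u)$ is feasible. With \eqref{e:normal}, this gives $\cw(u)\ge\|z\|^2+\|v\|^2+\|u-v\|^2$. By \eqref{e:upper},
\begin{equation}\label{e:near}
\|\check u-v\|^2\le2\|z\|\varepsilon+\varepsilon^2 .
\end{equation}

Now let $a$ be large and consider
\[
x_{t+1}=ax_t+u_t/a,\qquad y_t=x_t+u_t,\qquad x_1=0,
\]
with $\lp=\lf=1$, $T=18$ and $\delta=1/a$. Take $u_3=-1/a$ and $u_4=u_{15}=1$, and let all other historical inputs be zero. The nonzero input blocks are the second and the eighth. They are linearly independent and have zero neighbors, so the input is $2$-Page exciting of order $2$. Let the only measurement error be $+1/a$ on $y_3$. Only columns $2,8,9$ of the data matrices are nonzero, and they are
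\[
\Hh:\ \begin{bmatrix}-1/a&1&0\\0&1&1\\1&0&0\end{bmatrix},\qquad
\Yf:\ \begin{bmatrix}1-1/a^2&1/a&a\end{bmatrix}.
\]
As $a\to\infty$, $\sigma$ has a positive limit, so Assumption \ref{a:small} holds for large $a$. Also $\Kh_1=[\,1/a-a\ \ \ a\ \ \ 0\,]$ and $\Kh_2=0$.

Take $u_{\mathrm p}=0$ and $y_{\mathrm p}=\hat y_{\mathrm p}=1$. Then $\bar y(u)=a+u$ and $\hat y(u)=a$. Hence $u^*=-a/2$, $v=0$, $z=a$, $\|\hat g(v)\|=1$ and $\varepsilon=O(1)$. Every $\check u$ satisfying \eqref{e:near} is $O(\sqrt a)$, and so
\[
\bar c(\check u)-\bar c(u^*)=2(\check u+a/2)^2=a^2/2+O(a^{3/2}).
\]
With $N=\|\Yp\|=\sqrt2$, on the other hand, $\mathcal F_1=O(1/a)$, and $\mathcal F_2,\mathcal F_3,\mathcal F,\gamma$ are $O(1)$. It follows that $\mathcal C_1=O(1/a)$, $\mathcal C_2=O(1)$ and $\mathcal C_3=O(a)$. Thus, for large $a$, the gap exceeds $\mathcal C_3$ on the whole interval \eqref{e:near}.

Fix such an $a$ and the noise sequence. The endpoints of that interval, $\sigma$ and $\mathcal C_3$ depend continuously on the historical input near the chosen one, and excitation is an open condition. The violation therefore persists on an open set of historical inputs, which has positive Gaussian probability.\hfill$\square$

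\subsection{The minimum-norm solution}
For completeness, we prove the claim of \cite[Theorem 10]{guo} discussed in Remark \ref{r:wide}.
\begin{proposition}
Under Assumptions \ref{a:noise}--\ref{a:small}, $\|\Hb^\dagger\bar b(u)-\hat g(u)\|\le r(u)$ for every $u$.
\end{proposition}
\begin{proof}
Put $s=\Hb^\dagger\hat b$. Since $\|\Hb^\dagger\bar b-s\|\le2\sqrt{\lp}\,\delta/\sigma$, it suffices to show that $\|s-\hat g\|\le2\rho\|\hat g\|$.

Let $E=\Hh-\Hb$ and let $P=\Hh^\dagger\Hh$, an orthogonal projector. Write $s=\Hb^\top q$ and set $\mu=\Hh^\top q$. Then $P\mu=\mu$, $P\hat g=\hat g$, and
\[
\mu^\top\hat g=q^\top\hat b=\|s\|^2,\qquad
\|s-\mu\|=\|E^\top q\|\le\rho\|\mu\|,\qquad
\|Ps-\hat g\|=\|\Hh^\dagger Es\|\le\rho\|s\| .
\]
Let $\theta=1-\rho^2$ and $\kappa=2\rho^2/(1-2\rho^2)$, so that $\theta-\rho^2+2\theta\kappa=1+\kappa$. Expanding the squares gives
\begin{align*}
(1+\kappa)\big(\kappa\|\hat g\|^2-\|s-\hat g\|^2\big)
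={}&\theta\big(\rho^2\|\mu\|^2-\|s-\mu\|^2\big)+\big(\rho^2\|s\|^2-\|Ps-\hat g\|^2\big)\\
&+\|\theta\mu-Ps-\kappa\hat g\|^2 .
\end{align*}
The right-hand side is nonnegative, and $\kappa\le4\rho^2$ because $\rho<1/2$.
\end{proof}
\end{document}
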